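\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,tikz,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Min}{\ensuremath{\mathsf{Min}}}
\newcommand{\Max}{\ensuremath{\mathsf{Max}}}
\newcommand{\dVal}{\mathsf{dVal}}
\newcommand{\mem}{\mathsf{mem}}
\newcommand{\ov}{\mathsf{ov}}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\zero}{\mathbf 0}
\newcommand{\Assert}{\ensuremath{\mathsf{Assert}}}
\newcommand{\Deny}{\ensuremath{\mathsf{Deny}}}

\title[The memory that randomness emulates]{The Memory That Randomness Emulates in Divergent Weighted Timed Games Can Depend on the Size of the Continuum}
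\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Monmege, Parreaux and Reynier have shown that, in divergent weighted timed games, the player who minimises the weight can replace memory by randomisation. We ask how much memory is replaced: how many states does a deterministic strategy need in order to be optimal from a given initial configuration? For each $k\geq 3$, we build a divergent game with $k$ clocks where one biased coin gives an optimal memoryless strategy, and where this number of states is exactly $\min(k,n+1)$ when $2^{\aleph_0}=\aleph_n$. With three clocks, one bit of memory thus suffices if and only if the continuum hypothesis holds. This relies on non-Borel strategies, which the definition of the deterministic value allows. Using more clocks, we turn every existential sentence of third-order arithmetic and every $K\geq 2$ into a divergent game that needs no memory if the sentence is true, and $K$ states otherwise. We also show that, when the number of clocks is not fixed, no algorithm approximates the least number of states within a constant factor, even if only piecewise affine strategies are allowed. Without clocks, such an approximation is NP-hard.
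\end{abstract}

\maketitle

\section{Introduction}

A controller obtained by solving a game has to be implemented, and the cost of doing so depends on the resources that its strategy uses. Two such resources are memory and randomness. One can often be exchanged for the other, in finite games \cite{CAH04} as well as in timed games \cite{CHP08}. This article is about the rate of this exchange in weighted timed games.

A \emph{weighted timed game} (WTG) is played on a timed automaton \cite{AD94} that carries integer weights. Player \Min{} must reach a target and pays the weight accumulated on the way, while player \Max{} opposes her. The value problem is undecidable \cite{BBR05}, already with two clocks \cite{GOVW25}, and the value cannot be approximated \cite{GO24}. It can be approximated when time is bounded \cite{VO26}. It can be computed exactly in \emph{divergent} WTGs, where the weight of each cycle of regions stays away from~$0$ \cite{BMR17}. With negative weights, \Min{} may need memory, even without clocks \cite{BGHM17}: she has to know whether she has earned enough in negative cycles to afford the way to the target.

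Monmege, Parreaux and Reynier \cite{MPR25} prove that, in divergent WTGs, deterministic strategies with memory and randomised strategies without memory yield the same value. The memory they use is a step counter with a computable bound, which may be far more than is needed. For games without clocks and with finite values, they also give a polynomial-time test for the existence of a memoryless strategy that is optimal from all vertices at once. A natural sharpening would be to determine, or at least to estimate, the least number $\mem(\G)$ of memory states with which a deterministic strategy can be optimal from the initial configuration of $\G$. We show that this cannot be done.

\begin{figure}[tbp]
\centering
\begin{tikzpicture}[>=latex]
\node[draw,rectangle,minimum size=7mm] (r) at (0,0) {$r_j$};
\node[draw,dashed,rounded corners,minimum height=7mm] (b) at (3.5,0) {branch $j$};
\node[draw,circle,minimum size=7mm] (o) at (7,0) {$o$};
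\node[draw,circle,double] (t) at (3.5,-1.6) {};
\draw[->] (r) -- node[above]{$-3^{j-1}$} (b);
\draw[->] (b) -- (o);
\draw[->] (o) to[bend right=30] node[above]{reset all clocks} (r);
\draw[->] (r) -- node[below left]{$w_j$} (t);
\draw[->] (o) -- node[below right]{$13$} (t);
\end{tikzpicture}
\caption{The game $\G_3$. There is a location $r_j$ of \Max{} and a branch for each $j\in\{1,2,3\}$, with $w_1=0$, $w_2=1$ and $w_3=4$. The location $o$ of \Min{} and the target are shared. Plays start in $r_1$.}
\label{fig:G3}
\end{figure}

Consider the three-clock game of Figure~\ref{fig:G3}, whose value is $0$. \Min{} achieves this value by going through branches $1$, $2$ and $3$, which earns her $13$, and then paying $13$ to leave. For this, she must know in $o$ which branch she comes from, and three memory states are enough. She can also do without memory: in $o$, she leaves with probability $1/13$, and otherwise returns to $r_1$.

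Could she use two states and no coin? The clocks would have to help her remember the branch. In branch $j$, however, \Max{} first overwrites all clocks. The only power of \Min{} is then to bound the size of a last non-zero perturbation of clock $x_j$, which \Max{} chooses. This lets her avoid any set of valuations that is finite on each line in direction $j$. Under the continuum hypothesis (CH), there are three such sets, one per direction, that cover the whole space. Every valuation seen in $o$ then rules out one branch, and one bit distinguishes the other two. We will see that if CH fails, no deterministic strategy with two states is optimal.

Our results are the following. They all concern optimality from a given initial configuration. All our games are divergent and have value $0$, and in each of them a memoryless strategy that tosses one biased coin is optimal.
\begin{enumerate}
\item For each $k\geq3$, there is a game $\G_k$ with $k$ clocks such that $\mem(\G_k)=\min(k,n+1)$ if $2^{\aleph_0}=\aleph_n$ (Theorem~\ref{thm:aleph}). As in the deterministic value of \cite{MPR25}, strategies are not required to be measurable here. Borel strategies need $k$ states.
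\item From an existential sentence of third-order arithmetic and an integer $K\geq2$, one can compute a game with $\mem(\G)=1$ if the sentence is true, and $\mem(\G)=K$ otherwise (Theorem~\ref{thm:gap}). Strategies are again unrestricted, and the number of clocks grows with the sentence and with $K$.
\item When the number of clocks is not fixed, no algorithm approximates the least number of states within a constant factor, nor within some fixed power of the size of the game (Theorem~\ref{thm:approx}). This holds for every class of strategies that contains the piecewise affine ones.
\item Without clocks, distinguishing $\mem(\G)=1$ from $\mem(\G)=K$ is NP-hard for each fixed $K\geq2$ (Theorem~\ref{thm:spg}). Unless $\mathrm P=\mathrm{NP}$, the polynomial-time test of \cite{MPR25} therefore has no counterpart for a single initial vertex.
\end{enumerate}
The negative results on WTGs recalled above are about the value, and need games that are not divergent. In our games the value is known, and the difficulty lies entirely in the memory.

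All four results come from one construction, which makes $\mem(\G)$ equal to the list size needed to decode, without error, a message sent through an adversarial channel. This parameter is modelled on zero-error list decoding \cite{Eli88}. The set theory that we use goes back to Sierpi\'nski \cite{Sie51} and Kuratowski \cite{Kur51}, and was extended by Davies \cite{Dav63} and by Erd\H os, Jackson and Mauldin \cite{EJM94}. Lemmas~\ref{lem:nocover} and~\ref{lem:cover} adapt their arguments, and we claim no novelty for them. Memoryless strategies have been used before to encode colourings, for instance by Laroussinie and Markey \cite{LM13}. Creating a gap by a purely combinatorial product is in the spirit of Barto and Kozik \cite{BK22}, although our argument is different.

\subsection*{Outline}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:channels} introduces channels and relates them to memory. Section~\ref{sec:aleph} builds the games $\G_k$, and Section~\ref{sec:gap} proves the gap and inapproximability results. Section~\ref{sec:spg} deals with games without clocks.

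\section{Weighted timed games}
\label{sec:prelim}

We use the model of \cite{MPR25}. A \emph{valuation} gives a non-negative real value to each of finitely many clocks, and $\zero$ is the valuation that is $0$ everywhere. A \emph{guard} is a conjunction of comparisons between a clock and a natural number.

\begin{defi}
A WTG has a finite set of locations, split into locations of \Min, locations of \Max{} and targets, and a finite set of transitions $(\ell,g,Y,\ell')$, with $g$ a guard and $Y$ a set of clocks. Each location and each transition has an integer weight, written in binary. We also fix an initial location~$\ell_0$.
\end{defi}

In a \emph{configuration} $(\ell,\nu)$, the owner of $\ell$ chooses a delay $t\geq0$ and a transition $(\ell,g,Y,\ell')$ such that $\nu+t$ satisfies $g$. This defines an \emph{edge} to the configuration $(\ell',\nu')$, where $\nu'$ is $\nu+t$ with the clocks of $Y$ set to $0$. The weight of the edge is that of the transition, plus $t$ times that of $\ell$. A \emph{play} is a sequence of consecutive edges. Its weight is the sum of their weights if it is finite, and $+\infty$ if it is infinite.

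As in \cite{MPR25}, all guards bound all clocks. We only consider configurations reachable from $(\ell_0,\zero)$. In our games, none of them has value $+\infty$, and only those in a target have no outgoing edge. The other configurations can be discarded by passing to the region game.

A \emph{deterministic strategy} maps each finite play ending in a configuration of its player to an edge leaving this configuration. For a strategy $\sigma$ of \Min, let $\dVal^\sigma$ be the supremum of the weights of the maximal plays from $(\ell_0,\zero)$ that conform to $\sigma$. The \emph{value} of the game is $\dVal=\inf_\sigma\dVal^\sigma$, and $\sigma$ is \emph{optimal} if $\dVal^\sigma=\dVal$.

A WTG is \emph{divergent} if, for each cycle of its region automaton, either all plays that follow it have weight at least $1$, or all have weight at most $-1$. The value of a divergent WTG is computable \cite{BMR17}. \Min{} can approach it with finite memory, and also, in expectation, with memoryless randomised strategies \cite[Theorems~5.5 and~6.1]{MPR25}.

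\begin{defi}
A deterministic strategy has \emph{$m$ states} if it is given by a set $Q$ of size $m$, an initial element of $Q$, a function choosing an edge from the current configuration and the current element of $Q$, and a function updating this element from the edge just taken, by either player. We let $\mem(\G)$ be the least $m$ such that \Min{} has an optimal strategy with $m$ states in $\G$.
\end{defi}

Strategies with one state are the \emph{memoryless} ones. In all our games, locations have weight $0$, so that finite plays have integer weights. Allowing an error $\varepsilon<1$ would thus leave $\mem(\G)$ unchanged.

A set or a function is \emph{piecewise affine} if it is first-order definable in $(\R,+,<,1)$. This structure has definable choice functions \cite[Chapter~6]{vdD98}. A strategy with $m$ states is piecewise affine, or Borel, if its two functions are.

\section{Measuring memory with channels}
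\label{sec:channels}

\subsection{From channels to games}

In a channel, \Min{} tries to leave a trace of the input in the final configuration, and \Max{} tries to erase it.

\begin{defi}
A \emph{channel} $\C$ with $K\geq2$ inputs is a WTG with all weights $0$ and no cycle of locations, whose targets are called \emph{output locations}. The other locations are partitioned into $K$ \emph{branches}, and no transition links two different branches. Branch $j$ contains an \emph{input location} $\iota_j$, and every maximal play from $(\iota_j,\zero)$ ends in an output location.

A set $O$ of output configurations is \emph{$j$-forceable} if \Min{} has a strategy ensuring that the play from $(\iota_j,\zero)$ ends in $O$. The \emph{overlap} $\ov(\C)$ is the least $m$ for which there are sets $O_1,\dots,O_K$ such that each $O_j$ is $j$-forceable, and no configuration belongs to more than $m$ of them.
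\end{defi}

Clearly $1\leq\ov(\C)\leq K$. Let $w_1=0$ and $w_{j+1}=w_j+K^{j-1}$ for $1\leq j\leq K$, so that $w_{j+1}=Kw_j+1$. We build a WTG $\G(\C)$ as in Figure~\ref{fig:G3}. We give the output locations of $\C$ to \Min, and add a new target and locations $r_1,\dots,r_K$ of \Max, all of weight $0$. The initial location is $r_1$. The new transitions are as follows.
\begin{itemize}
\item From $r_j$, without delay, \Max{} either \emph{stops} by going to the target with weight $w_j$, or goes to $\iota_j$ with weight $-K^{j-1}$.
\item From an output location, \Min{} either \emph{exits} by going to the target with weight $w_{K+1}$, or goes to an $r_j$ of her choice with weight $0$, resetting all clocks. The guards only ask that clocks do not exceed the largest constant of $\C$.
\end{itemize}
Each visit to $\iota_j$ starts a \emph{round} of \emph{index} $j$.

\begin{thm}
\label{thm:overlap}
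For every channel $\C$, the game $\G(\C)$ is divergent and has value $0$, and
\[\mem(\G(\C))=\ov(\C)\,.\]
Moreover, \Min{} has a memoryless randomised strategy, whose only random choice is a coin of bias $1/w_{K+1}$, with expected weight $0$ against every strategy of \Max.
\end{thm}

We prove the two inequalities separately. For the first one, the memory stores a position in a list of candidate inputs.

\begin{lem}
\label{lem:upper}
Suppose that $O_j$ is $j$-forceable for each $j$, and that no configuration belongs to more than $m$ of these sets. Then \Min{} has a strategy with $m$ states under which every maximal play of $\G(\C)$ has weight $0$. It can be chosen piecewise affine if the sets $O_j$ are.
\end{lem}
\begin{proof}
Since branch $j$ is acyclic, the set of its configurations from which \Min{} can force $O_j$ is defined by backward induction. In this branch, she always picks an edge that stays in this set or enters $O_j$. This needs no memory.

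When an edge of branch $j$ enters an output configuration $c$, she stores the rank of $j$ in the set $\{i\mid c\in O_i\}$, a number between $1$ and $m$. In $c$, she recovers $j$ from this rank. She goes to $r_{j+1}$ if $j<K$, and exits otherwise. The play thus reaches $r_j$ with weight $-w_j$, and she exits after accumulating $-w_{K+1}$. The total weight is $0$ whether or not \Max{} stops.

If the sets $O_j$ are piecewise affine, then so are the sets obtained by backward induction, and definable choice provides the edges.
\end{proof}

For the converse, \Min{} might use her memory to repeat some branches and skip others. The growth of the weights is there to forbid skipping.

\begin{lem}
\label{lem:lower}
Let $\sigma$ be a strategy with $m\leq K$ states such that $\dVal^\sigma\leq0$ in $\G(\C)$. Then $\ov(\C)\leq m$.
\end{lem}
\begin{proof}
All plays below conform to $\sigma$. No play visits $(\iota_j,\zero)$ twice in the same memory state. Otherwise, \Max{} could repeat forever his moves between the two visits, and get the weight $+\infty$. Every play therefore has at most $m$ rounds of each index. We deduce the following property, for $2\leq j\leq K$.
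\begin{quote}
$(\star)$ If a play from $(r_1,\zero)$ ends in an output configuration and has only rounds of index less than $j$, then every maximal extension where \Max{} does not stop reaches $\iota_j$, before any round of index greater than $j$.
\end{quote}
Indeed, the extension is finite and ends with an exit. Consider the first time that \Min{} exits or goes to some $r_i$ with $i\geq j$. The weight accumulated so far is at least $-mw_j\geq-Kw_j=1-w_{j+1}$. If she exits, or if $i>j$ and \Max{} were to stop, a weight at least $w_{j+1}$ is added, and the total is positive. This is impossible, so she goes to $r_j$, which proves $(\star)$.

For each $j$, there is thus a play from $(r_1,\zero)$ to $(\iota_j,\zero)$ whose rounds all have index at most $j$. Let $\rho_j$ be such a play with as many rounds as possible. Let $S_j$ be the set of pairs $(c,q)$ such that $\rho_j$ can be extended, inside branch $j$, to the output configuration $c$ with memory state $q$. The projection $O_j$ of $S_j$ on its first component is $j$-forceable, by following $\sigma$ after $\rho_j$.

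We claim that $S_i\cap S_j=\emptyset$ for $i<j$. Suppose that $(c,q)$ belongs to both. Extend $\rho_i$ to $(c,q)$. By $(\star)$, this play has a continuation $\rho$ that ends in $(\iota_j,\zero)$ and has only rounds of index at most $j$. The behaviour of $\sigma$ along $\rho$ depends only on $(c,q)$. We can therefore also extend $\rho_j$ to $(c,q)$, and then by $\rho$. This contradicts the choice of $\rho_j$.

Hence a configuration $c$ belongs to at most $m$ of the sets $O_j$, one for each memory state.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
Every cycle of locations uses a transition from some $r_j$ to $\iota_j$, and the other transitions on cycles have weight $0$. All cycles thus have weight at most $-1$, and the game is divergent. \Max{} gets $0$ by stopping at once. By Lemma~\ref{lem:upper}, the value is $0$ and $\mem(\G(\C))\leq\ov(\C)\leq K$. Lemma~\ref{lem:lower} then gives equality.

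For the last claim, write $w=w_{K+1}$. Inside the branches, \Min{} follows any piecewise affine memoryless strategy. In an output location, without delay, she exits with probability $1/w$ and otherwise goes to $r_1$. This strategy is smooth and proper in the sense of \cite{MPR25}: it is Borel, and the target is always reached within a bounded number of steps with probability at least $1/w$. Let $R$ be the number of rounds, so that $\mathbb E[R]\leq w$. Each round has weight $-1$ and is followed by one toss, and stopping has weight $w_1=0$. The probability of exiting is $\sum_{i\geq1}\mathbb P(R\geq i)/w=\mathbb E[R]/w$. The expected weight is therefore $-\mathbb E[R]+w\cdot\mathbb E[R]/w=0$.
\end{proof}

\subsection{Programming channels}

To describe channels, we use clocks as registers. Fix an integer $N\geq1$ and let $\T=\R/N\Z$. The \emph{mark} $p_x\in\T$ of a clock $x$ is the date of its last reset, modulo $N$, counting from the entry in the branch. Marks are initially $0$, and letting time pass does not change them. A valuation determines the tuple of marks up to a common translation.

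A \emph{program} is a finite acyclic flowchart made of the following instructions.
\begin{itemize}
\item \emph{Choice}: a given player selects the next instruction among finitely many.
\item \emph{Pick $x$}: a given player sets $p_x$ to any element of $\T$.
\item \emph{Assignment}: $p_x:=p_y+a$, for an integer $a$.
\item \emph{Test}: the program branches according to whether $p_x-p_z\leq p_y-p_z$, where $z\notin\{x,y\}$ and both differences are taken in $[0,N)$.
\item \emph{Nudge $x$}: \Min{} chooses $\eta\in(0,1)$, then \Max{} chooses $s\in(0,\eta]$, and $p_x:=p_x-s$.
\item \emph{Output}: the program ends. Its \emph{result} is the tuple of marks, up to a common translation.
\end{itemize}

\begin{lem}
\label{lem:compile}
Given $K$ programs over the same clocks, one can build a channel with these clocks and one output location, in time polynomial in $N$ and in the size of the programs. Results are identified with output valuations by a piecewise affine injection. A set of results is $j$-forceable if and only if \Min{} can force the result of the $j$-th program to be in it.
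\end{lem}
\begin{proof}
We replace each instruction by a few locations, as described below. If the longest path from the input to a location has length $d$, we add to its outgoing transitions the guard stating that all clocks are at most $2N(d+1)$. The location is then entered with all clocks at most $2Nd$, so this guard allows every delay up to $2N$. We write $x\equiv a$ for the disjunction of the guards $x=c$, with $c\equiv a\pmod N$ and $c$ below the bound. It is implemented by parallel transitions, and holds exactly when the current date is $p_x+a$ modulo $N$. Resetting $x$ when $x\equiv0$ does not change its mark. Locations belong to \Min{} unless the instruction says otherwise.

A choice uses one transition per option, without reset. Picking $x$ is one transition that resets $x$. The assignment $p_x:=p_y+a$ resets $x$ under the guard $y\equiv a$.

For a test, we reset $z$ when $z\equiv0$, then reset $x$ when $x\equiv0$ and $z<N$, and then wait until $y\equiv0$ and $x<N$. Let $u$ and $v$ be the representatives in $[0,N)$ of $p_x-p_z$ and $p_y-p_z$. The clock $z$ now equals $v$ if $u\leq v$, and $v+N$ otherwise. The last transition branches on $z<N$ or $z\geq N$.

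To nudge $x$, \Min{} takes a transition with guard $c-1<x<c$, for a positive multiple $c$ of $N$, to a location of \Max{} that records $c$. Let $\eta=c-x$ at this moment. She can obtain every $\eta\in(0,1)$ with a delay less than $N+1$. Then \Max{} resets $x$ under the guard $x<c$. If he does so when $x=c-s$, the new mark is $p_x-s$, and $s$ ranges over $(0,\eta]$.

For the output, we reset all clocks in a fixed order, each under the guard $x\equiv0$. From the second reset on, we also require the previous clock to be less than $N$. These delays are the differences between successive marks, taken in $[0,N)$. The final valuation therefore depends only on the result, in a piecewise affine way, and it determines the result.

In each instruction, the players have exactly the options on marks that the program gives them, whatever the current valuation. The claim on forceable sets follows by backward induction.
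\end{proof}

\section{Memory and the size of the continuum}
\label{sec:aleph}

Let $k\geq3$ and $N=1$. The channel $\C_k$ has clocks $x_1,\dots,x_k$ and $k$ inputs. Its $j$-th program is:
\begin{center}
\Max{} picks $x_1,\dots,x_k$ in turn; \quad nudge $x_j$; \quad output.
\end{center}
Let $\G_k=\G(\C_k)$.

\begin{thm}
\label{thm:aleph}
For each $k\geq3$, the divergent WTG $\G_k$ has $k$ clocks, and $\mem(\G_k)$ is the least $m$ such that $m=k$ or $2^{\aleph_0}<\aleph_m$. In particular, if $2^{\aleph_0}=\aleph_n$ with $n$ finite, then $\mem(\G_k)=\min(k,n+1)$.
\end{thm}

If ZFC is consistent, then so is $2^{\aleph_0}=\aleph_n$ for each finite $n\geq1$, by the theorems of G\"odel and Cohen \cite{Jec03}. Each of $2,\dots,k$ is then the memory of $\G_k$ in some model of ZFC.

By Theorem~\ref{thm:overlap}, we have to compute the overlap of $\C_k$. We view sets of results as subsets of $\T^k$ that are invariant under common translations. Let $\mathbf e_j$ be the $j$-th unit vector, and call \emph{$j$-line} a set $\{p+s\mathbf e_j\mid s\in\T\}$. By Lemma~\ref{lem:compile}, an invariant set $O$ is $j$-forceable if and only if its complement $A$ satisfies
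\begin{equation}
\label{eq:thin}
\forall p\in\T^k\quad\exists\eta>0\quad\forall s\in(0,\eta]\qquad p-s\mathbf e_j\notin A\,.
\end{equation}
This holds if $A$ is finite on each $j$-line. Conversely, \eqref{eq:thin} implies that, on each $j$-line, $A$ is countable and not dense. Indeed, each point of the line is immediately preceded by an open arc that avoids $A$, and these arcs are disjoint for distinct points of $A$.

The first lemma gives the lower bound.

\begin{lem}
\label{lem:nocover}
Suppose that $2^{\aleph_0}\geq\aleph_n$ and $n+1\leq k$. For $1\leq j\leq n+1$, let $A_j\subseteq\T^k$ be countable and not dense on each $j$-line. Then $A_1\cup\dots\cup A_{n+1}\neq\T^k$.
\end{lem}
\begin{proof}
We set all coordinates after the first $n+1$ to $0$, and omit them. Let $X_1\subseteq\T$ be countable and dense. For $2\leq j\leq n+1$, let $X_j\subseteq\T$ have size $\aleph_{j-1}$. For $j=n+1$ down to $2$, we choose $p_j\in X_j$ such that
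\[\bigl(X_1\times\dots\times X_{j-1}\times\{p_j\}\times\dots\times\{p_{n+1}\}\bigr)\cap A_j=\emptyset\,.\]
This is possible because only $\aleph_{j-2}$ many $j$-lines are involved, and each of them excludes countably many values. Finally, $A_1$ is not dense on the $1$-line given by $p_2,\dots,p_{n+1}$, so there is $p_1\in X_1$ with $(p_1,\dots,p_{n+1})\notin A_1$. This point is in none of the sets $A_j$.
\end{proof}

The second lemma gives the upper bound.

\begin{lem}
\label{lem:cover}
Let $E_1,\dots,E_k$ be equivalence relations on a set $X$ of size at most $\aleph_n$. Suppose that an $E_i$-class and an $E_j$-class share at most one point whenever $i\neq j$. Then there are sets $A_1,\dots,A_k\subseteq X$ such that $A_j$ is finite on each $E_j$-class, and each point of $X$ is outside at most $n+1$ of these sets.
\end{lem}
\begin{proof}
Write $[x]_j$ for the $E_j$-class of $x$. We use induction on $n$.

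For $n=0$, list the pairs $(j,C)$, with $C$ an $E_j$-class, in a finite or infinite sequence. Put $x$ in $A_j$ unless $(j,[x]_j)$ is the earliest of the $k$ pairs $(i,[x]_i)$. Each point is then outside exactly one set. A point of $A_j\cap C$, where $C$ is an $E_j$-class, lies in the class of an earlier pair $(i,C')$ with $i\neq j$. There are finitely many such pairs, and each accounts for at most one point of $C$.

Let $n\geq1$. Say that $Y\subseteq X$ is \emph{saturated} if it contains every $x$ for which $[x]_j$ meets $Y$ for two different indices $j$. Two points of $Y$ and two indices determine at most one such $x$. Hence every $Y$ is contained in a saturated set of size at most $\max(|Y|,\aleph_0)$. Unions of chains of saturated sets are saturated. We can therefore write $X$ as the union of a non-decreasing sequence $(Y_\alpha)_{\alpha<\omega_n}$ of saturated sets of size at most $\aleph_{n-1}$, with $Y_0=\emptyset$ and with unions taken at limit ordinals.

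The induction hypothesis, applied to $Y_{\alpha+1}\setminus Y_\alpha$, gives sets $A_1^\alpha,\dots,A_k^\alpha$. Let
\[A_j=\bigcup_{\alpha<\omega_n}\{x\in A_j^\alpha\mid[x]_j\cap Y_\alpha=\emptyset\}\,.\]
A point $x\in Y_{\alpha+1}\setminus Y_\alpha$ is outside at most $n$ of the sets $A_j^\alpha$. Since $Y_\alpha$ is saturated, $[x]_j$ meets $Y_\alpha$ for at most one $j$. So $x$ is outside at most $n+1$ of the sets $A_j$. For an $E_j$-class $C$, only the least $\alpha$ such that $C$ meets $Y_{\alpha+1}$ contributes to $A_j\cap C$, which is thus finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aleph}]
Let $m$ be as in the statement, so that $m\leq k$ and $2^{\aleph_0}\geq\aleph_{m-1}$. If each $O_j$ is $j$-forceable, Lemma~\ref{lem:nocover}, applied to their complements, gives a point of $O_1\cap\dots\cap O_m$. Hence $\ov(\C_k)\geq m$, which is enough if $m=k$.

Otherwise, $2^{\aleph_0}\leq\aleph_{m-1}$. Let $X$ be the quotient of $\T^k$ by common translations, and let the $E_j$-classes be the images of the $j$-lines. If $i\neq j$ and $s\mathbf e_i-s'\mathbf e_j$ has all its coordinates equal, then looking at a third coordinate gives $s=s'=0$. So classes of different relations share at most one point, and each line is mapped injectively to its class. Lemma~\ref{lem:cover} gives sets $A_j$ whose preimages in $\T^k$ are finite on $j$-lines. Their complements are $j$-forceable, and each result is in at most $m$ of them. Hence $\ov(\C_k)\leq m$.
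\end{proof}

\begin{rem}
\label{rem:borel}
Borel strategies need $k$ states in $\G_k$, whatever the size of the continuum. For such a strategy, the sets $O_j$ in the proof of Lemma~\ref{lem:lower} are analytic, hence Lebesgue-measurable in $\T^k$. Their complements are countable on $j$-lines, hence null by Fubini's theorem. Some point thus belongs to all $k$ sets. The next section gives an obstacle that remains for Borel strategies.
\end{rem}

\section{Memory cannot be approximated}
\label{sec:gap}

A \emph{$\Sigma^2_1$ sentence} has the form $\exists X\,\Psi$, where $X$ ranges over sets of subsets of $\N$, and $\Psi$ is a formula of second-order arithmetic that may test membership in $X$. The true $\Sigma^2_1$ sentences form a set to which every set of the arithmetical and analytical hierarchies reduces.

\begin{thm}
\label{thm:gap}
From a $\Sigma^2_1$ sentence $\Phi$ and an integer $K\geq2$ in unary, one can compute in polynomial time a divergent WTG $\G$ of value $0$ such that $\mem(\G)=1$ if $\Phi$ is true, and $\mem(\G)=K$ otherwise.
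\end{thm}

For a class $\mathcal S$ of deterministic strategies, let $\mem_{\mathcal S}(\G)$ be the least number of states of an optimal strategy in $\mathcal S$. An algorithm approximates it within a factor $\alpha$ if it returns a number between $\mem_{\mathcal S}(\G)$ and $\alpha\cdot\mem_{\mathcal S}(\G)$ whenever this quantity is finite.

\begin{thm}
\label{thm:approx}
There is $\delta>0$ with the following property. For every class $\mathcal S$ that contains the piecewise affine strategies, no algorithm approximates $\mem_{\mathcal S}$ on divergent WTGs within a constant factor, or within the factor $|\G|^\delta$, where $|\G|$ is the size of the game.
\end{thm}

Both theorems follow from one reduction. Let $\theta$ be a first-order sentence over $\leq$ and further relation symbols. We say that $\theta$ is \emph{realisable} if these symbols can be interpreted so that $\theta$ holds in $([0,1),\leq)$.

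\begin{prop}
\label{prop:gap}
From $\theta$ and $K\geq2$ in unary, one can compute in polynomial time a channel with $K$ inputs, whose overlap is $1$ if $\theta$ is realisable, and $K$ otherwise. If $\theta$ is realised by finite relations on rational numbers, overlap $1$ is witnessed by piecewise affine sets.
\end{prop}

\subsection{Separating two inputs}

Put $\theta$ in negation normal form, and let $h$ be the number of its relation symbols other than $\leq$. Let $N=2h+2$. We use a reference clock $z$ whose mark always remains $0$. Results are then plain tuples of marks. We identify $\T$ with $[0,N)$, and interpret $\theta$ there after rescaling. Each variable of $\theta$ has its own \emph{work clock}.

A \emph{claim} is $\top$, $\bot$, $R(\bar u)$ or $\neg R(\bar u)$, where $R$ is one of the $h$ symbols and $\bar u$ is a tuple of elements of $\T$. A claim is stored in a \emph{block} of clocks. The first mark is an integer in $\{0,\dots,N-1\}$ that gives its kind, the next marks hold $\bar u$, and unused marks remain $0$. We define two subprograms, each of which writes a claim in a given block.
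\begin{itemize}
\item \Assert{} plays the usual evaluation game of $\theta$. \Min{} resolves disjunctions and picks the existential variables, while \Max{} resolves conjunctions and picks the universal ones. At a literal on a symbol $R$, the corresponding claim is copied to the block. A literal on $\leq$ is tested, and $\top$ or $\bot$ is written according to its truth. All work marks are then set back to $0$.
\item In \Deny, \Max{} either writes $\bot$, or selects a symbol $R$ and picks a tuple $\bar u$ in the block. In the latter case, \Min{} chooses whether the claim is $R(\bar u)$ or $\neg R(\bar u)$.
\end{itemize}

\begin{lem}
\label{lem:two}
Under an interpretation that satisfies $\theta$, \Min{} can force \Assert{} to write a true claim, and \Deny{} to write a false one. If $\theta$ is not realisable, every set of claims that she can force in \Assert{} meets every set that she can force in \Deny.
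\end{lem}
\begin{proof}
For the first part, she keeps the current subformula true in \Assert, and chooses the false one of the two claims in \Deny.

For the second part, suppose that she can force disjoint sets $A$ in \Assert{} and $D$ in \Deny. Declare $R(\bar u)$ true when this claim is in $A$. The set $D$ contains $\bot$, and at least one of $R(\bar u)$ and $\neg R(\bar u)$ for all $R$ and $\bar u$. Thus $\bot\notin A$, and if $\neg R(\bar u)\in A$ then $R(\bar u)\in D$, so that $R(\bar u)\notin A$. All claims in $A$ are therefore true. Hence \Min{} can force the evaluation game to end in a true literal, and $\theta$ holds.
\end{proof}

\subsection{\texorpdfstring{Separating $K$ inputs}{Separating K inputs}}

We devote one block to each pair of inputs. When $\theta$ is not realisable, \Max{} can then confuse the pairs one after the other.

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
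There is a block for each pair $(a,b)$ with $1\leq a<b\leq K$. The $j$-th program fills the blocks in lexicographic order, and then outputs. For block $(a,b)$, it runs \Assert{} if $j=a$, and \Deny{} if $j=b$. Otherwise, \Max{} picks all the marks of the block. Lemma~\ref{lem:compile} turns these programs into a channel in polynomial time.

Suppose that some interpretation satisfies $\theta$. Let $O_j$ be the set of results in which each block $(j,b)$ holds a true claim, and each block $(a,j)$ holds a false one. It is $j$-forceable by Lemma~\ref{lem:two}. For $a<b$, the sets $O_a$ and $O_b$ are disjoint because of block $(a,b)$. So the overlap is $1$. If the relations are finite and rational, these sets are piecewise affine.

Suppose now that $\theta$ is not realisable, and let $O_j$ be $j$-forceable for each $j$. Let $\gamma$ be a sequence of claims filling the first few blocks. Say that $\gamma$ is \emph{good for $j$} if \Min{} can force $O_j$ from the point of the $j$-th program where these blocks have just been filled with $\gamma$, all other marks being $0$. The empty sequence is good for all $j$.

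Assume that $\gamma$ is good for all $j$, and that the next block is $(a,b)$. Let $A$ be the set of claims $c$ such that $\gamma c$ is good for $a$, and $D$ the set of those such that $\gamma c$ is good for $b$. A strategy that forces $O_a$ only passes through positions from which $O_a$ can be forced. So \Min{} can force $A$ in \Assert, and likewise $D$ in \Deny. By Lemma~\ref{lem:two}, there is a claim $c\in A\cap D$. For $j\notin\{a,b\}$, \Max{} is free to write $c$ in the block, so $\gamma c$ is good for $j$ too.

By induction, some filling of all blocks is good for all $j$. It is a result that belongs to $O_1\cap\dots\cap O_K$, and the overlap is $K$.
\end{proof}

\subsection{Consequences}

That the order of the reals can encode third-order arithmetic is folklore. We include the short argument.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $\Phi=\exists X\,\Psi$. By Theorem~\ref{thm:overlap} and Proposition~\ref{prop:gap}, it suffices to compute a sentence $\theta$ that is realisable if and only if $\Phi$ is true. We use unary symbols $\mathit{Num}$, $\mathit{Set}$ and $X$, a binary symbol $E$, and symbols for the arithmetic operations on $\mathit{Num}$. An element $a\in\mathit{Set}$ \emph{codes} the set $\{n\in\mathit{Num}\mid E(a,n)\}$. The sentence $\theta$ states the following.
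\begin{enumerate}
\item $\mathit{Set}$ is non-empty and has an upper bound in the domain. For each $n\in\mathit{Num}$, the sets $\{a\in\mathit{Set}\mid E(a,n)\}$ and $\{a\in\mathit{Set}\mid\neg E(a,n)\}$ are closed in the order topology.
\item Distinct elements of $\mathit{Set}$ code distinct sets. Adding or removing one element of a coded set gives a coded set.
\item $\mathit{Num}$ satisfies the axioms for zero and successor, the recursion equations for addition and multiplication, and induction for coded sets.
\item $\Psi$ holds, with numbers ranging over $\mathit{Num}$ and sets over $\mathit{Set}$.
\end{enumerate}
All of this is first-order. If $\Phi$ is true, we realise $\theta$ by taking for $\mathit{Set}$ a homeomorphic copy of $2^{\N}$ in $[0,1/2]$, and for $\mathit{Num}$ any countably infinite set.

Conversely, consider a realisation and a subset $Y$ of $\mathit{Num}$. For $n\in\mathit{Num}$, the set of $a\in\mathit{Set}$ such that $E(a,n)\Leftrightarrow n\in Y$ is compact by (1). Finitely many of these sets always intersect, by (2). So they all do, and $Y$ is coded. Induction then holds for all subsets, $\mathit{Num}$ is isomorphic to $\N$, and $\mathit{Set}$ codes its full power set. By (4), $\Phi$ is true.
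\end{proof}

\begin{cor}
For each $m\geq1$, deciding whether \Min{} has a deterministic strategy with $m$ states that guarantees weight at most $0$ in a given divergent WTG is $\Sigma^2_1$-complete. For each $K\geq2$, there is a divergent WTG that needs no memory if CH holds, and $K$ states if it fails.
\end{cor}
\begin{proof}
A strategy with $m$ states is coded by a set of reals, and a play by a real. The problem is thus in $\Sigma^2_1$, and hardness is Theorem~\ref{thm:gap} with $K=m+1$. Moreover, CH is a $\Sigma^2_1$ sentence: it says that some linear order on the subsets of $\N$ gives every element countably many predecessors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We use Trakhtenbrot's theorem: no algorithm separates the relational first-order sentences that have a finite model from those that have no model \cite{BGG97}. Given such a sentence $\psi$, not using the symbol $\leq$, let $\theta$ state that $\psi$ holds on a non-empty subset of the domain. Let $\C$ be the channel of Proposition~\ref{prop:gap}, and $\G=\G(\C)$.

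Lemma~\ref{lem:upper}, with all output configurations in each $O_j$, gives $\mem_{\mathcal S}(\G)\leq K$. If $\psi$ has a finite model, then $\theta$ is realised by finite rational relations, and the same lemma gives $\mem_{\mathcal S}(\G)=1$. If $\psi$ has no model, then $\theta$ is not realisable, and $\mem_{\mathcal S}(\G)\geq\mem(\G)=K$.

An approximation within a factor less than $K$ would separate the two cases. For a constant factor, we take $K$ larger than it. For the other claim, we take $K=|\psi|+2$. Then $|\G|\leq K^c$ for an absolute constant $c$, and $\delta=1/(2c)$ is suitable.
\end{proof}

\section{Games without clocks}
\label{sec:spg}

WTGs without clocks are the \emph{shortest-path games} of \cite[Section~7]{MPR25}. Their memory can be computed by enumerating strategies, but the gap persists.

\begin{thm}
\label{thm:spg}
For each fixed $K\geq2$, it is NP-hard to distinguish divergent shortest-path games with $\mem(\G)=1$ from those with $\mem(\G)=K$.
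\end{thm}
\begin{proof}
Let $\theta$ be a propositional formula with $h$ variables, seen as relation symbols of arity $0$. There are then only $2h+2$ claims, and no work clock is needed. We follow the proof of Proposition~\ref{prop:gap}, but keep the claims written so far in the location. In a block that he fills freely, \Max{} chooses any claim. There is one output location for each filling of the blocks. The resulting channel has no clocks, and polynomial size for fixed $K$. The same proof shows that its overlap is $1$ if $\theta$ is satisfiable, and $K$ otherwise. We conclude by Theorem~\ref{thm:overlap}.
\end{proof}

\section{Discussion}

The equality of values proved in \cite{MPR25} cannot be refined into a conversion from randomised to deterministic strategies that uses nearly the least possible memory. In our games, the optimal randomised strategy is always the same coin, with a bias that depends only on the number of branches. The memory that it replaces cannot be approximated by any algorithm, and for unrestricted strategies it is not always decided by ZFC.

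Three questions remain. First, the gap $K$ of Theorem~\ref{thm:gap} uses a number of clocks that is quadratic in $K$, and we do not know whether a fixed number of clocks allows arbitrarily large gaps. Second, the step counters of \cite{MPR25} can be exponential in the size of the game, whereas our gaps are polynomial; an exponential gap would show that this bound is essentially the best that an algorithm can certify. Third, our results concern one initial configuration, and say nothing about strategies that must be optimal from all configurations at once.

\end{document}
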